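\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\jl}{\langle\lambda\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{The value of derivatives in ridge prediction\\ of stationary Gaussian curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian process is cut into curves, and each curve is predicted from the previous one by ridge regression in a norm of Sobolev type. We find the exact asymptotic excess risk. We assume that the process is differentiable, that its spectral density and the weight of the norm are regular, and that the number of degrees of freedom tends to infinity more slowly than the sample size $n$. No autoregressive model is assumed. The penalty turns out to act as a time delay, given by a logarithmic integral.

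For the Wong process, the derivative removes exactly one third of the optimally tuned excess risk. For the spectral density $\exp(-(1+\lambda^2)^{\kappa/2})$, $0<\kappa<1$, a fixed number of derivatives gives at best the rate $n^{-(1-\kappa)/(2-\kappa)}$, whereas a norm involving all of them gives $n^{-1/2}$. No norm in our class beats $n^{-1/2}$, and we determine the sharp constant in this bound.
\end{abstract}

\section{Introduction}

Many functional time series come from a single continuous record $(\xi(t),t\in\mathbb{R})$ which is cut into pieces of equal length. Taking this length as the unit of time, we get the curves
\[
X_{i+1}(t)=\xi(i+t),\qquad 0\le t\le 1,\quad i\in\mathbb{Z}.
\]
The standard way to forecast the next curve is to fit the ARH model $X_{i+1}=\rho(X_i)+\varepsilon_{i+1}$ of Bosq (2000) in $L=L^2[0,1]$. Mas and Pumo (2005) argued that smooth curves should be predicted with the help of their derivatives. They studied the ARHD model
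\begin{equation}\label{arhd}
X_{i+1}=\phi(X_i)+\Psi(X_i')+\varepsilon_{i+1},
\end{equation}
fitted it by penalization, and reported better forecasts on simulations of the process of Wong (1966). Their survey (2009b) suggests going on to higher derivatives.

Derivatives are known to be useful in practice (Ferraty and Vieu (2006)). Risk bounds and consistency results are given by Mas and Pumo (2009a) and by Rossi and Villa-Vialaneix (2011). But $X_i'$ is a function of $X_i$, so it brings no information. Its only effect is to change the norm in which the problem is regularized, and upper bounds cannot tell whether one norm is better than another.

The sharp results known to us do not settle the matter either. Cai and Yuan (2012) and Crambes and Mas (2013) obtain minimax risks in functional regression. Mas and Roche (2026) prove that ridge regression is rate optimal in the ARH model. These works assume a square integrable regression kernel. The optimal predictor of the Wong process is a function of $X_i(1)$ and $X_i'(1)$ and has no such kernel.

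Our aim is to compute what derivatives are worth. Let $\xi$ be Gaussian and stationary with spectral density $f$. Let the norm of the curves have weight $w$ in the frequency domain, the ridge parameter being included in $w$, and put $s=fw/(1+fw)$. Under the regularity and growth assumptions $\mathbf{H1}$--$\mathbf{H3}$ below, we prove that the excess risk of the ridge predictor is equivalent to
\begin{equation}\label{formula}
R_n=\frac{B}{2\pi}\int_{\mathbb{R}}\frac{s-1-\log s}{1+\lambda^2}\,d\lambda+\frac{\sigma^2}{2\pi n}\int_{\mathbb{R}}s^2\,d\lambda ,
\end{equation}
where $B$ and $\sigma^2$ depend only on the process.

A calculation in a Fourier basis would suggest the bounded factor $(1-s)^2$ in the bias. The true factor $s-1-\log s$ is unbounded: a discarded frequency costs more when it is discarded more strongly. For this reason smoothness harms the usual predictor, and derivatives, which flatten the spectrum, repair the harm. The gain is an explicit factor when $f$ decays like a power, and it can be a power of $n$ for infinitely smooth curves. It stops at the level $\frac{4\sqrt2}{3\pi}\sigma\sqrt{B/n}$.

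Logarithmic integrals are classical in causal filtering with a known spectrum and an infinite past. See Wiener (1949), Yovits and Jackson (1955), and Bode (1945) for the link between attenuation and delay. Our half-line computation is of this kind. Rice and Rosenblatt (1983) showed that boundary effects may dominate the bias of a smoothing spline. We also borrow the IMS localization formula of spectral theory (Cycon et al. (1987)), and our variance term is a trace formula in the manner of Kac, Murdock and Szeg\H{o} (1953). To our knowledge (\ref{formula}) and its consequences are new.

Sections \ref{model} and \ref{pred} describe the process and the predictors. Section \ref{main} contains the main theorems, and Section \ref{appli} applies them to the Wong process and to smoother ones. All proofs are gathered in Section \ref{proofs}.

\section{The model}\label{model}

We write $\jl=(1+\lambda^2)^{1/2}$ and $\widehat a(\lambda)=\int e^{i\lambda x}a(x)dx$. The process $\xi$ is real, centered, Gaussian and stationary, with $\E\xi(t)\xi(0)=\frac1{2\pi}\int e^{i\lambda t}f(\lambda)d\lambda$. We fix $\gamma\in(0,1)$ and assume:

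\medskip\noindent
$\mathbf{H1}$: $f$ is positive and smooth, $\int\lambda^2f<\infty$, and $|f^{(j)}|\le C_j\jl^{-j\gamma}f$ for all $j\ge1$.
\medskip

This covers differentiable processes with a Mat\'ern or a positive rational spectral density. It also covers $f=\exp(-\jl^\kappa)$ for $0<\kappa<1$, with $\gamma=1-\kappa$. We write
\[
X_{i+1}=A(X_i)+\varepsilon_{i+1},\qquad A(X_i)=\E(X_{i+1}|X_i),\qquad \sigma^2=\E\|\varepsilon_1\|_L^2 .
\]
The measurable linear map $A$ need not be bounded, and the $\varepsilon_i$ need not be independent. In model (\ref{arhd}) we have $A(u)=\phi(u)+\Psi(u')$. The data depend on $(\phi,\Psi)$ only through this sum, so we do not try to separate its terms.

The constant $B$ measures the value of the two ends of a curve. Let $\sigma^2(\eta)$ be the mean square error, in $L$, of the best predictor of $X_1$ based on $(X_0(t),\ \eta\le t\le1-\eta)$.

\begin{proposition}\label{propB}
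Under $\mathbf{H1}$ the limit
\[
B=\lim_{\eta\downarrow0}\frac{\sigma^2(\eta)-\sigma^2}{\eta}
\]
exists and is finite. Moreover $B\ge\Var\varepsilon_1(1)>0$.
\end{proposition}

\section{Definition of the predictors}\label{pred}

For a positive even weight $w$, put $\|v\|_w^2=\frac1{2\pi}\int|\widehat v|^2w$ for a function $v$ on $\mathbb{R}$. The norm of a curve $u$ is
\[
N_w(u)=\inf\{\|v\|_w:\ v=u\text{ on }(0,1)\}.
\]
The weight $w=1$ gives the norm of $L$, and $w=\jl^{2k}$ gives a Sobolev norm of order $k$. For $w=t_0+t_1\lambda^2$,
\[
N_w^2(u)=t_0\int_0^1u^2+t_1\int_0^1u'^2+\sqrt{t_0t_1}\,\big(u(0)^2+u(1)^2\big).
\]

\begin{definition}
The ridge predictor with weight $w_n$ is $A_n=\Delta_n(\Gamma_n+I)^{-1}$, where
\[
\Gamma_n=\frac1n\sum_{i=1}^n\langle X_i,\cdot\rangle X_i,\qquad \Delta_n=\frac1n\sum_{i=1}^n\langle X_i,\cdot\rangle X_{i+1},
\]
and the inner product is that of $N_{w_n}$. Its excess risk is
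\[
\Ec_n=\E\big(\|A_n(X)-A(X)\|_L^2\ \big|\ \xi\big),
\]
where $X$ is a copy of $X_0$ independent of $\xi$.
\end{definition}

Ridge regression with parameter $\alpha_n$ in a fixed norm $N_w$ corresponds to $w_n=w/\alpha_n$. One penalty for each Sobolev order corresponds to
\begin{equation}\label{multi}
w_n=\sum_{j=0}^kt_{n,j}\jl^{2j},\qquad t_{n,j}\ge0 .
\end{equation}
Set
\[
F_n=fw_n,\qquad s_n=\frac{F_n}{1+F_n},\qquad \Omega_n=\sup\{\lambda\ge0:F_n(\lambda)\ge1\}.
\]
The number of degrees of freedom of the predictor will be seen to be of the order of the cut-off frequency $\Omega_n$. We assume:

\medskip\noindent
$\mathbf{H2}$: the $w_n$ are nonrandom, positive, even and locally Lipschitz. For some $C$ and $\epsilon\in(0,1]$ which do not depend on $n$,
\[
|w_n'|\le C\jl^{-\gamma}w_n,\qquad
\langle\mu\rangle^{1+\epsilon}F_n(\mu)\le C\jl^{1+\epsilon}F_n(\lambda)\quad(0\le\lambda\le\mu).
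\]
$\mathbf{H3}$: $\Omega_n\to\infty$ and $\Omega_n/n\to0$.
\medskip

The second inequality of $\mathbf{H2}$ is a uniform strengthening of $\int F_n<\infty$, the condition which ensures that the curves have a finite norm.

\section{Exact risk and best norm}\label{main}

\begin{theorem}\label{T1}
Assume $\mathbf{H1}$--$\mathbf{H3}$, and let $R_n$ be given by (\ref{formula}) with $s=s_n$. Then
\[
\Ec_n/R_n\overset{\Pb}{\longrightarrow}1 .
\]
When $w_n=w/\alpha_n$, the same conclusion holds if $N_{w_n}^2$ is replaced by $N^2/\alpha_n$, where $N$ is any Hilbert norm equivalent to $N_w$ such that the quadratic form $N^2-N_w^2$ is compact.
\end{theorem}

\begin{remark}\label{usual}
The second part covers the usual Sobolev norms $N^2(u)=\sum_{j\le k}c_j\int_0^1(u^{(j)})^2$, $c_j>0$. Indeed, for $w=\sum c_j\lambda^{2j}$, the difference $N_w^2-N^2$ involves only $2k$ boundary values.

In particular it covers the forecast obtained from the empirical version of the penalized moment system $\mathcal{S}'$ of Mas and Pumo (2005). That forecast is the ridge predictor for $N^2(u)=\int u^2+2\int u'^2$. We do not study the further modification by which they try to separate $\phi$ from $\Psi$.
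\end{remark}

\begin{remark}
The mechanism is the following. To first order, the penalty increases the minimum of the population criterion as much as deleting a piece of length
\begin{equation}\label{tau}
\tau_n=\frac1{2\pi}\int\frac{\log(1/s_n)}{1+\lambda^2}\,d\lambda
\end{equation}
at each end of the last curve (Proposition \ref{delay}).
\end{remark}

The integrand in (\ref{formula}) can be minimized one frequency at a time. This gives the limit of what a choice of norm can achieve.

\begin{theorem}\label{T2}
Assume $\mathbf{H1}$ and put $c_*=4\sqrt2/(3\pi)=0.600\ldots$

(i) For all weights satisfying $\mathbf{H2}$--$\mathbf{H3}$ and all $c<c_*$, we have $\Pb(\Ec_n\ge c\,\sigma\sqrt{B/n})\to1$.

(ii) For all $c>c_*$ there are weights, depending on $f$ and satisfying $\mathbf{H2}$--$\mathbf{H3}$, such that $\Pb(\Ec_n\le c\,\sigma\sqrt{B/n})\to1$.
\end{theorem}

\begin{remark}
Theorem \ref{T2} is about this class of ridge predictors, whose penalties are translation invariant. It is not a minimax bound. For instance, a statistician who knows the form of the Wong predictor can regress on $X_i(1)$ and $X_i'(1)$ alone.
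\end{remark}

The rate $n^{-1/2}$ can be reached without knowing $f$, because one curve is enough to find a suitable norm. Suppose that the record starts with $X_{-1}$. Fix a function $\psi$ with compact support in $(0,1)$, of Gevrey order less than $1/(1-\gamma)$, with $\int\psi^2=1$. Put $\lambda_j=j^{1+\gamma/2}$ for $j\ge0$, and
\[
\widetilde f(\lambda_j)=\frac1{\lambda_{j+1}-\lambda_j}\int_{\lambda_j}^{\lambda_{j+1}}\big|\widehat{\psi X_{-1}}(\lambda)\big|^2d\lambda .
\]
Extend $\widetilde f$ to an even function whose logarithm is affine between the $\lambda_j$. This construction requires only the value of $\gamma$.

\begin{theorem}\label{T3}
Under $\mathbf{H1}$, the ridge predictor with the random weight $w_n=n/(\jl^2\widetilde f)$ satisfies
\[
\sqrt n\,\Ec_n\overset{\Pb}{\longrightarrow}\frac B2+\frac{\sigma^2}4 .
\]
\end{theorem}

\section{Applications}\label{appli}

\subsection{Finite smoothness and the Wong process}

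For $p>1/2$ put
\[
c(p)=\frac{2-1/p}{\sqrt{2p}\,\sin(\pi/2p)} .
\]

\begin{corollary}\label{C1}
Assume $\mathbf{H1}$, $\mathbf{H3}$ and $f(\lambda)\sim c_0|\lambda|^{-2m}$ at infinity. Let $0\le k<m-1/2$ and $p=m-k$.

(i) For ridge regression in the Sobolev norm of order $k$ (either $w=\jl^{2k}$, or a norm of Remark \ref{usual}),
\[
\Ec_n=\frac{1-1/(2p)}{\sin(\pi/2p)}\Big(\frac B{\Omega_n}+\frac{\sigma^2\Omega_n}{2pn}\Big)(1+o_{\Pb}(1)).
\]
The minimum over $\Omega_n$ of the leading term is $c(p)\,\sigma\sqrt{B/n}$.

(ii) If $k$ is an integer and $p\ge1$, several penalties do no better than one: the weights (\ref{multi}) satisfy $\liminf\sqrt nR_n\ge c(p)\,\sigma\sqrt B$.
\end{corollary}

Thus $k$ derivatives multiply the optimally tuned excess risk by $c(m-k)/c(m)$. This factor depends on the process only through $m$. Since $c(p)\sim2\sqrt{2p}/\pi$ as $p\to\infty$, it can be arbitrarily small.

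Up to a change of time scale, the Wong process has a spectral density proportional to $(\lambda^2+3)^{-1}(\lambda^2+1/3)^{-1}$. Hence $m=2$, and the best excess risks are
\[
\frac3{2\sqrt2}\,\sigma\sqrt{\frac Bn}\quad\text{without the derivative},\qquad
\frac1{\sqrt2}\,\sigma\sqrt{\frac Bn}\quad\text{with it}.
\]
The derivative removes one third of the excess risk, which is the same as multiplying the sample size by $9/4$. By Theorem \ref{T2}, no other norm in our class removes more than a further $16\%$.

\subsection{Infinitely smooth curves}

\begin{corollary}\label{C2}
Let $f=\exp(-\jl^\kappa)$ with $0<\kappa<1$, and fix an integer $k\ge0$. For all weights (\ref{multi}) satisfying $\mathbf{H3}$,
\[
\Ec_n=\frac1\pi\Big(\frac{\kappa B}{1-\kappa}\,\Omega_n^{\kappa-1}+\frac{\sigma^2\Omega_n}n\Big)(1+o_{\Pb}(1)).
\]
The minimum over $\Omega_n$ of the leading term is
\[
\frac{2-\kappa}{\pi(1-\kappa)}\,(\kappa B)^{\frac1{2-\kappa}}\Big(\frac{\sigma^2}n\Big)^{\frac{1-\kappa}{2-\kappa}} .
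\]
\end{corollary}

The rate gets worse as the curves get smoother, and its exponent tends to zero as $\kappa\to1$. A fixed number of derivatives does not even change the constant. The norm of Theorem \ref{T3}, which here controls derivatives of all orders, restores the rate $n^{-1/2}$.

\section{Proofs}\label{proofs}

We drop the index $n$ and put $\nu=1/w$ and $\ell(s)=s-1-\log s$. Constants $C$ do not depend on $n$. We refer to Dym and McKean (1976) for Hardy spaces, and to Bogachev (1998) and Vershynin (2018) for the standard Gaussian results that we use.

\subsection{Weights and cut-off functions}

Call a weight $\rho$ \emph{regular} if it is positive, even, locally Lipschitz and $|\rho'|\le C\jl^{-\gamma}\rho$. Sums, products and real powers of regular weights are regular. Integrating $\rho'/\rho$ gives
\begin{equation}\label{ratio}
\frac{\rho(\lambda+\mu)}{\rho(\lambda)}\le e^{C|\mu|^{1-\gamma}},\qquad
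\Big|\frac{\rho(\lambda+\mu)}{\rho(\lambda)}-1\Big|\le C\jl^{-\gamma}|\mu|\,e^{C|\mu|^{1-\gamma}} .
\end{equation}
We write $\rho^\flat=\jl^{-2\gamma}\rho$.

Since $F(\Omega)=1$, assumption $\mathbf{H2}$ gives
\begin{equation}\label{sbound}
1-s\le C(\jl/\Omega)^{1+\epsilon},\qquad s\le C(\Omega/\jl)^{1+\epsilon}.
\end{equation}
For $|\lambda|\le\Omega$ the first bound also holds for $1/F$, hence for $\log(1/s)$. For $|\lambda|\ge\Omega$ we have $\log(1/s)\le C|\lambda|^{1-\gamma}$ by (\ref{ratio}). From (\ref{sbound}), $\int(1-s)\jl^{-2}\le C/\Omega$, and $s\le1/2$ beyond $C\Omega$. Therefore
\begin{equation}\label{orders}
\int s\asymp\int s^2\asymp\Omega,\qquad \frac1{C\Omega}\le\int\frac{\ell(s)}{\jl^2}\asymp\tau\longrightarrow0 .
\end{equation}

Let $\Dc$ be the space of compactly supported functions of a fixed Gevrey order in $(1,1/(1-\gamma))$. Their Fourier transforms are $O(e^{-M|\mu|^{1-\gamma}})$ for every $M$. A \emph{cut-off} is a real function $\chi$ with $\chi'\in\Dc$. Multiplication of the Fourier transform by $p$ is denoted by $p(D)$.

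For regular $\rho$, let $H_\rho$ be the completion of $\Dc$ for $\|\cdot\|_\rho$. Its elements are generalized functions, with supports defined by testing against $\Dc$ (see Bj\"orck (1966)). For a closed interval or half-line $J$, let $H_\rho J$ be the subspace of elements supported in $J$.

\begin{lemma}\label{cut}
Let $\rho$ be regular and let $\chi$ be a cut-off.

(a) $\|\rho^{1/2}(D)(\chi a)-\chi\rho^{1/2}(D)a\|_{L^2}\le C\|a\|_{\rho^\flat}$. In particular multiplication by $\chi$ is bounded on $H_\rho$.

(b) If $a_j\in H_f[j-1,j+1]$, $j\in\mathbb{Z}$, then $\|\sum a_j\|_f^2\le C\sum\|a_j\|_f^2$.

(c) Let $p=f$ or $p=1/f$. If the supports of $\chi$ and $a$ are at distance at least $d>0$, then $\|\chi\,p(D)a\|_{\jl^2\rho/p^2}\le C_d\|a\|_\rho$.

(d) If $\chi\in\Dc$ equals $1$ near $[0,1]$ and $a\in H_\rho[0,1]$, then
\[
\rho(\lambda)|\widehat a(\lambda)|^2\le\big(\|\chi\|_{L^2}^2+C\jl^{-\gamma}\big)\|a\|_\rho^2 .
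\]
\end{lemma}

\textbf{Proof:} (a) On the Fourier side the commutator has kernel $\frac1{2\pi}\widehat\chi(\lambda-\mu)(\rho^{1/2}(\lambda)-\rho^{1/2}(\mu))$, and $|\mu\widehat\chi(\mu)|=|\widehat{\chi'}(\mu)|$. Apply (\ref{ratio}) and Young's inequality.

(b) Take $\psi\in\Dc$ equal to $1$ near $[-1,1]$, and $\psi_j=\psi(\cdot-j)$. By duality it suffices to show $\sum\|\psi_ju\|_{1/f}^2\le C\|u\|_{1/f}^2$. For fixed $\lambda$, the numbers $\widehat{\psi_ju}(\lambda)$ are the Fourier coefficients of the $2\pi$-periodization of $\mu\mapsto\widehat\psi(\mu)\widehat u(\lambda-\mu)$. By Parseval and Cauchy--Schwarz,
\[
\sum_j|\widehat{\psi_ju}(\lambda)|^2\le C\int|\widehat\psi(\mu)|\,|\widehat u(\lambda-\mu)|^2d\mu .
\]
Integrate against $1/f$ and use (\ref{ratio}).

(c) Fix an integer $r\ge1/\gamma$, so that $r\ge2$. Take $\psi\in\Dc$ equal to $1$ near $0$ and supported in $(-d,d)$, and put $\omega(x)=(1-\psi(x))x^{-r}$. The derivatives of $\omega$ satisfy Gevrey bounds in $L^1$, so $\widehat\omega$ decays like the transform of an element of $\Dc$.

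Multiplying the convolution kernel of $p(D)$ by $1-\psi=x^r\omega$ does not change $\chi p(D)a$. It replaces $p$ by a constant multiple of $\widehat\omega*p^{(r)}$. By $\mathbf{H1}$, $|p^{(r)}|\le C\jl^{-1}p$ for both choices of $p$. By (\ref{ratio}) the convolution obeys the same bound, and (a) finishes the proof.

(d) Write $\widehat a=\frac1{2\pi}\widehat\chi*\widehat a$, and apply Cauchy--Schwarz and (\ref{ratio}). \hfill$\square$

\medskip
By cutting off, translating inwards and mollifying, we see that the elements of $\Dc$ supported in the interior of $J$ are dense in $H_\rho J$. Also $\int|\log\rho|\jl^{-2}<\infty$, so there is an outer function $\rho_+$ in the upper half-plane with $|\rho_+|^2=\rho$ and $\rho_+(i)>0$. By the Beurling--Lax theorem,
\begin{equation}\label{hardy}
a\in H_\rho[0,\infty)\iff\rho_+\widehat a\in H^2,
\end{equation}
where $H^2$ is the Fourier image of $L^2(0,\infty)$, with the same norm. We write $h=f_+$.

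We count time backwards from the end of a curve and put $Z_i(a)=\int a(x)\xi(i-x)dx$, so that $\Var Z_i(a)=\|a\|_f^2$. Then $Z_i$ maps $\Hc=H_f[0,1]$ onto the Gaussian space of $X_i$. Moreover $A(X_i)(t)=Z_i(a_t)$, where $a_t$ is the projection on $\Hc$ of the Dirac mass $\delta_{-t}$.

The dual of the space of curves with norm $N_w$ is $H_\nu[0,1]$. So $A_n(X_i)(t)=Z_i(\widetilde a_t)$, where $\widetilde a_t$ minimizes
\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n\big(X_{i+1}(t)-Z_i(a)\big)^2+\|a\|_\nu^2
\end{equation}
over $H_\nu[0,1]$, and $\Ec_n=\int_0^1\|\widetilde a_t-a_t\|_f^2dt$.

The inclusion $\iota:H_\nu[0,1]\to\Hc$ is one to one with dense range. It is Hilbert--Schmidt, by Lemma \ref{cut}(d) and $\int F<\infty$. We set
\[
K=\iota\iota^*,\qquad S=K(I+K)^{-1}.
\]

\subsection{The bias}

Fix cut-offs $\chi_0,\chi_1\ge0$ with $\chi_0^2+\chi_1^2=1$, such that $\chi_0=1$ on $(-\infty,1/3]$ and $\chi_0=0$ on $[2/3,\infty)$. The next Lemma says that the optimal predictor, written in terms of the innovations of $\xi$, is regular except for a jump at the end of the curve.

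\begin{lemma}\label{jump}
The function $\theta=h(D)(\chi_0a_t)$ vanishes on $(-\infty,0)$. On $(0,\infty)$ it is absolutely continuous, and $\int_0^\infty(\theta^2+\theta'^2)\le C$ uniformly in $t\in[0,1]$. The same holds for $\chi_1a_t$ after the reflection $x\mapsto1-x$.
\end{lemma}

\textbf{Proof:} By orthogonality, $r=f(D)(a_t-\delta_{-t})\in H_{1/f}$ vanishes on $(0,1)$. If $\chi\in\Dc$ is supported in $(0,1)$, Lemma \ref{cut}(c) gives
\begin{equation}\label{interior}
\chi a_t=\chi\,(1/f)(D)r\in H_{\jl^2f}.
\end{equation}
Put $y=\chi_0a_t$. Let $\psi$ be a cut-off equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Then $f(D)y=q+\psi r$, where
\[
q=\psi f(D)\delta_{-t}-\psi f(D)(a_t-y)+(1-\psi)f(D)y .
\]
Each of these three terms is bounded in $H_{\jl^2/f}$. For the first, use $\int\lambda^2f<\infty$. For the second, use Lemma \ref{cut}(c). For the third, split $y$ into a part supported in $[0,1/10]$, to which Lemma \ref{cut}(c) applies, and a part covered by (\ref{interior}).

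Now $h\widehat y=\widehat q/\overline h+\widehat{\psi r}/\overline h$, and the left side is in $H^2$ by (\ref{hardy}). Since $\psi r\in H_{1/f}(-\infty,0]$, the last term is orthogonal to $H^2$. So $\theta$ is the restriction to $(0,\infty)$ of the function with transform $\widehat q/\overline h$, and $\jl\widehat q/\overline h$ is bounded in $L^2$.

The position of the Dirac mass played no role, except that it lies outside $(0,1)$. So the argument applies at the other end too. \hfill$\square$

\medskip
Let $\beta_0(t)$ and $\beta_1(t)$ be the two values of $\theta(0+)$ given by Lemma \ref{jump}. We now treat two limits at once.

\begin{itemize}
\item \emph{Penalization}: $\nu=1/w_n$, $\eta=0$, $n\to\infty$, and $\tau$ is given by (\ref{tau}). We put $\Phi=s_+$.
\item \emph{Trimming}: $\nu=0$, $s=1$ and $\tau=\eta\to0$. We put $\Phi(\lambda)=e^{i\lambda\eta}$.
\end{itemize}

In both cases $\Phi$ is bounded and analytic in the upper half-plane, $|\Phi|^2=s$ on $\mathbb{R}$, and $\Phi(i)=e^{-\tau}$. Let
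\[
Q(a,y)=\|a-y\|_f^2+\|a\|_\nu^2,
\]
and define $Q^\flat$ in the same way from $f^\flat$ and $\nu^\flat$.

\begin{lemma}\label{half}
Let $y\in H_f[0,\infty)$. Suppose that $\theta=h(D)y$ has a square integrable derivative on $(0,\infty)$, and put $\beta=\theta(0+)$. Then
\[
\min\{Q(a,y):a\in H_{f+\nu}[\eta,\infty)\}=\beta^2\tau+o(\tau).
\]
The element $a=\Phi(D)y$ is admissible, and satisfies $Q(a,y)=\beta^2\tau+o(\tau)$ and $Q^\flat(a,y)=o(\tau)$. The remainders are uniform when $\int_0^\infty(\theta^2+\theta'^2)$ is bounded.
\end{lemma}

\textbf{Proof:} Put $g=2(1-\mathrm{Re}\,\Phi)=|1-\Phi|^2+1-s$. We first show that
\begin{equation}\label{small}
\sup_\lambda\ g(\lambda)\jl^{-2}=o(\tau).
\end{equation}
For trimming, $g\le\lambda^2\eta^2$. For penalization, $g\le\min\{4,\,2(1-s)+\vartheta^2\}$, where the phase of $\Phi$ is
\[
\vartheta(\lambda)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{\log(1/s(\mu))}{\mu-\lambda}\,d\mu .
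\]
Suppose $\jl\le\Omega/2$. As $s$ is even, the region $|\mu|>2\jl$ contributes at most $C\jl\tau$. On $|\mu|\le2\jl$, both $\log(1/s)$ and its derivative are bounded by $C\jl/\Omega$, by (\ref{sbound}) and $|s'/s|\le C(1-s)$. This region contributes at most $C\jl\Omega^{-1}\log\Omega$. For $\jl>\Omega/2$ we use $g\le4$. Hence the supremum in (\ref{small}) is at most $C(\tau^2+\Omega^{-2}\log^2\Omega+\Omega^{-1-\epsilon})$, which is $o(\tau)$ by (\ref{orders}).

By (\ref{hardy}), the admissible $a$ are given by $h\widehat a=\Phi u$ with $u\in H^2$, and
\[
Q(a,y)=\|\widehat\theta\|^2-2\,\mathrm{Re}\langle\Phi u,\widehat\theta\rangle+\|u\|^2 .
\]
The choice $a=\Phi(D)y$ is $u=\widehat\theta$. It gives $Q=\frac1{2\pi}\int g|\widehat\theta|^2$ and $Q^\flat=\frac1{2\pi}\int g|\widehat\theta|^2\jl^{-2\gamma}$.

Take first $\theta=e$, where $e(x)=e^{-x}1_{x>0}$. Then $\langle v,\widehat e\rangle=v(i)$ for all $v\in H^2$, and $\|\widehat e\|^2=1/2$. So the minimum is reached at $u=e^{-\tau}\widehat e$ and equals $(1-e^{-2\tau})/2$, while $u=\widehat e$ gives $1-e^{-\tau}$. Both are $\tau+o(\tau)$.

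In general $\theta-\beta e$ has no jump, so $\jl(\widehat\theta-\beta\widehat e)\in L^2$. By (\ref{small}) both quantities are $o(\tau)$ for $\theta-\beta e$. Their square roots are seminorms in $\theta$, and the first two claims follow.

Finally, the frequencies $|\lambda|\le M$ contribute $o(\tau)$ to $Q^\flat$ by (\ref{small}). The others contribute at most $CM^{-2\gamma}\tau$, and $M$ is arbitrary. \hfill$\square$

\begin{proposition}\label{delay}
Let $G(t)=\min\{Q(a,a_t):a\in H_{f+\nu}[\eta,1-\eta]\}$. In both limits $G(t)\le C\tau$ uniformly in $t$, and
\[
G(t)/\tau\longrightarrow\beta_0(t)^2+\beta_1(t)^2 .
\]
\end{proposition}

\textbf{Proof:} Put $y_j=\chi_ja_t$, so that $a_t=\chi_0y_0+\chi_1y_1$.

For the upper bound take $a^0=\Phi(D)y_0$, $a^1=\overline\Phi(D)y_1$ and $a=\chi_0a^0+\chi_1a^1$. This $a$ is supported in $[\eta,1-\eta]$. Apply Lemma \ref{cut}(a) with the weights $f$ and $\nu$, and then the pointwise inequality $|\chi_0u_0+\chi_1u_1|^2\le|u_0|^2+|u_1|^2$. We get
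\[
Q(a,a_t)^{1/2}\le\Big(\sum_jQ(a^j,y_j)\Big)^{1/2}+C\sum_jQ^\flat(a^j,y_j)^{1/2}.
\]
Lemmas \ref{jump} and \ref{half} give the upper bound, uniformly in $t$.

For the lower bound let $a$ be the minimizer. By Lemma \ref{cut}(a) again,
\[
\Big(\sum_jQ(\chi_ja,y_j)\Big)^{1/2}\le G(t)^{1/2}+CQ^\flat(a,a_t)^{1/2}.
\]
By Lemma \ref{half} the sum on the left is at least $(\beta_0^2+\beta_1^2+o(1))\tau$. It remains to show that $Q^\flat(a,a_t)=o(\tau)$. As $Q(a,a_t)\le C\tau$, it suffices to consider the frequencies $|\lambda|\le M$ for fixed $M$.

Their contribution to the penalty is at most $\|a\|_f^2\sup_{|\lambda|\le M}1/F=O(\Omega^{-1-\epsilon})=o(\tau)$. Next, $x=(a-a_t)/\sqrt\tau$ is bounded in $\Hc$. Any $\psi\in\Dc$ supported in $(0,1)$ is eventually admissible, and the normal equation gives
\[
|\langle x,\psi\rangle_f|=|\langle a,\psi\rangle_\nu|/\sqrt\tau\le C\|\psi\|_\nu\le C_\psi\,\nu(0)^{1/2}\to0 .
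\]
So $x\to0$ weakly in $\Hc$. By Lemma \ref{cut}(d), $f|\widehat x|^2\to0$ pointwise and boundedly. Its integral over $[-M,M]$ therefore tends to zero. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{propB}:} For trimming, $\int_0^1G(t)dt=\sigma^2(\eta)-\sigma^2$. So the limit exists, and $B=\int_0^1(\beta_0^2+\beta_1^2)$.

Let $v(t)=\Var(\xi(t)|X_0)$. This function is continuous and $v(0)=0$. Also $v(1)>0$: since $\int|\log f|\jl^{-2}<\infty$, the process is purely nondeterministic. The trimmed curve is a part of $(\xi(x),-1-\eta\le x\le-\eta)$. Hence, by stationarity,
\[
\sigma^2(\eta)-\sigma^2\ge\int_0^1\big(v(t+\eta)-v(t)\big)dt=\eta\,v(1)+o(\eta).
\]
Since $v(1)=\Var\varepsilon_1(1)$, the proof is complete. \hfill$\square$

\begin{proposition}\label{bias}
Let $b_t=(I-S)a_t$. Then $\displaystyle\int_0^1\|b_t\|_f^2dt\sim\frac B{2\pi}\int\frac{\ell(s)}{\jl^2}$.
\end{proposition}

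\textbf{Proof:} For $c\in[1,2]$ the weights $w/c$ satisfy $\mathbf{H2}$--$\mathbf{H3}$. The corresponding values of $\int_0^1G$ and of $\tau$ are
\[
\mathcal{G}(c)=\int_0^1\langle a_t,c(c+K)^{-1}a_t\rangle_f\,dt,\qquad
\tau(c)=\frac1{2\pi}\int\frac{\log(1+c/F)}{\jl^2}.
\]
By Proposition \ref{delay}, $\mathcal{G}(c)-B\tau(c)=o(\tau)$ for each $c$. On $[1,2]$ we have $|\mathcal{G}''|\le2\mathcal{G}(1)$ and $|\tau''|\le\tau(1)$. Taylor's formula then gives $\mathcal{G}'(1)-B\tau'(1)=o(\tau)$. Finally
\[
\mathcal{G}(1)-\mathcal{G}'(1)=\int_0^1\|b_t\|_f^2dt,\qquad \tau(1)-\tau'(1)=\frac1{2\pi}\int\frac{\ell(s)}{\jl^2},
\]
and the last quantity is of order $\tau$ by (\ref{orders}). \hfill$\square$

\subsection{The variance}

Let $(e_k)$ be an orthonormal basis of $\Hc$ with $Se_k=\mu_ke_k$ and $\mu_1\ge\mu_2\ge\cdots$. Put
\[
r_j=\sum_k\mu_k^2\,\E Z_0(e_k)Z_j(e_k).
\]

\begin{lemma}\label{trace}
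We have $\tr S\le C\Omega$, $r_0=\frac1{2\pi}\int s^2+o(\Omega)$, and $r_j=o(\Omega)$ for $j\ne0$.
\end{lemma}

\textbf{Proof:} We use complex scalars. Let $\rho=f+\nu$, and let $\Pi$ be the projection of $L^2(\mathbb{R})$ on $\mathcal{K}=\rho^{1/2}(D)H_\rho[0,1]$. Let $P$ be multiplication by $1_{[0,1]}$ and $T_j$ translation by $-j$. We write $s$ for $s(D)$.

The vectors $\mu_k^{1/2}\rho^{1/2}(D)e_k$ form an orthonormal basis of $\mathcal{K}$, in which $\Pi s\Pi$ is diagonal with entries $\mu_k$. Hence
\[
\tr S=\tr(\Pi s\Pi),\qquad r_j=\tr(\Pi s\,\Pi s\,T_j).
\]
By Lemma \ref{cut}(d), $\widehat u(\lambda)=\langle u,k_\lambda\rangle$ on $\mathcal{K}$ for some $k_\lambda\in\mathcal{K}$. Moreover $\|k_\lambda\|\le C$, and $\|k_\lambda\|\le1+o(1)$ as $|\lambda|\to\infty$, uniformly in $n$. In particular $\tr S=\frac1{2\pi}\int s\|k_\lambda\|^2\le C\Omega$.

For $\psi\in\Dc$ supported in $(0,1)$, put $u=\rho(\lambda)^{-1/2}\rho^{1/2}(D)(\psi e^{-i\lambda x})\in\mathcal{K}$. Then $\langle u,k_\lambda\rangle=\int\psi$, and $\|u-\psi e^{-i\lambda x}\|\le C_\psi\jl^{-\gamma}$ by (\ref{ratio}). Let $p_\lambda=1_{[0,1]}e^{-i\lambda x}$. Taking $\psi$ close to $1_{[0,1]}$ in $L^2$, we find $\langle p_\lambda,k_\lambda\rangle\to1$. Hence $\|k_\lambda-p_\lambda\|\to0$ as $|\lambda|\to\infty$, uniformly in $n$. In Hilbert--Schmidt norm this gives
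\[
\|(\Pi-P)s\|_{HS}^2=\frac1{2\pi}\int s^2\|k_\lambda-p_\lambda\|^2d\lambda=o(\Omega).
\]
Moreover
\[
\|Ps-sP\|_{HS}^2=\frac1{4\pi^2}\int|\widehat{1_{[0,1]}}(\mu)|^2\int|s(\lambda+\mu)-s(\lambda)|^2d\lambda\,d\mu=o(\Omega).
\]
Indeed the inner integral is at most $\min(C\Omega,\mu^2\int s'^2)$, and $\int s'^2\le C\int\jl^{-2\gamma}s^2=o(\Omega)$.

It follows that $r_j=\tr(Ps^2PT_jP)+o(\Omega)$. For $j\ne0$ we have $PT_jP=0$. For $j=0$ the trace equals $\frac1{2\pi}\int s^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{T1}}

We regard families indexed by $t$ as elements of $L^2([0,1];\Hc)$, with norm $\|\cdot\|$. Let $\zeta_i=\sum_k\mu_k^{1/2}Z_i(e_k)e_k$, a Gaussian vector of $\Hc$ with covariance $S$. Define the centered quantities
\[
M=\frac1n\sum_i\zeta_i\otimes\zeta_i-S,\qquad U_t=\frac1n\sum_i\varepsilon_{i+1}(t)\zeta_i,\qquad V_t=\frac1n\sum_iZ_i(b_t)\zeta_i-S^{1/2}b_t .
\]
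Every $a\in H_\nu[0,1]$ can be written $S^{1/2}z$, and then $Z_i(a)=\langle\zeta_i,z\rangle$ and $\|a\|_\nu^2=\langle(I-S)z,z\rangle$. If $\widetilde a_t=Sa_t+S^{1/2}x_t$, the normal equation of (\ref{crit}) reads $(I+M)x=U+V$. Thus
\begin{equation}\label{dec}
\Ec_n=\big\|-b+S^{1/2}(I+M)^{-1}(U+V)\big\|^2 .
\end{equation}

\emph{Step 1: second moments.} Let $(y_i)$ and $(y_i')$ be obtained by shifting two variables of the Gaussian space of $(X_0,X_1)$. By Lemma \ref{cut}(b) their covariance matrices have operator norms at most $C\Var y_0$ and $C\Var y_0'$. Wick's formula gives $\Var(\frac1n\sum y_iy_i')\le Cn^{-1}\Var y_0\Var y_0'$. Therefore, for nonrandom $z$,
\begin{equation}\label{mom}
\E\|U\|^2\le\frac{C\Omega}n,\qquad \E\|V\|^2\le\frac{C\Omega}n\|b\|^2,\qquad \E\langle U,z\rangle^2\le\frac Cn\|z\|^2 .
\end{equation}

\emph{Step 2: $\|M\|_\infty\to0$ in probability.} By Lemma \ref{cut}(b), the covariance of $(\zeta_1,\dots,\zeta_n)$ is at most $C$ times that of independent copies. Adding an independent Gaussian vector and using Jensen's inequality reduces convex functionals to the independent case. Chevet's inequality then gives, for every spectral projection $P'$ of $S$,
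\begin{equation}\label{chevet}
\E\|P'(M+S)P'\|_\infty\le C\big(\|P'S\|_\infty+\Omega/n\big).
\end{equation}
Take $k=\lceil\sqrt{n\Omega}\rceil$ and let $P'$ project on $e_{k+1},e_{k+2},\dots$ Then $\|P'S\|_\infty\le C\Omega/k\to0$, so the block of $M$ on the range of $P'$ tends to zero.

For a unit vector $z$, $\langle Mz,z\rangle$ is a centered Gaussian quadratic form whose matrix is nonnegative, with norm at most $C/n$ and trace at most $1$. Bernstein's inequality and a net of size $9^k$ show that the block of $M$ on the span of $e_1,\dots,e_k$ is $O_{\Pb}(\sqrt{k/n})$. The off-diagonal blocks tend to zero by Cauchy--Schwarz, since $M+S\ge0$.

Steps 1 and 2, together with (\ref{dec}) and $\mathbf{H3}$, give
\begin{equation}\label{red}
\Ec_n=\|b\|^2+\|S^{1/2}U\|^2+o_{\Pb}\big(\|b\|^2+\Omega/n\big).
\end{equation}

\emph{Step 3: the mean of $\|S^{1/2}U\|^2$.} Put $c_j=\E\langle\varepsilon_1,\varepsilon_{j+1}\rangle_L$ and $d_{jk}(t)=\E\varepsilon_1(t)Z_j(e_k)$. By Wick's formula,
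\[
n\,\E\|S^{1/2}U\|^2=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\Big(c_jr_j+\sum_k\mu_k^2\int_0^1d_{jk}\,d_{-j,k}\Big).
\]
The dual form of Lemma \ref{cut}(b) is a Bessel inequality. It gives $\sum_{j,k}d_{jk}(t)^2\le C$, $\sum c_j^2\le C$ and $\sum r_j^2\le C\Omega^2$. So the terms in $d_{jk}$ contribute $O(1)$. By Lemma \ref{trace} and Cauchy--Schwarz on the tail, $\sum_{j\ne0}|c_jr_j|=o(\Omega)$. As $c_0=\sigma^2$,
\[
\E\|S^{1/2}U\|^2\sim\frac{\sigma^2}{2\pi n}\int s^2 .
\]

\emph{Step 4: concentration.} View $\xi$ as an isonormal process on $H_f$. For $\|z\|\le1$, the gradient of
\[
n\langle S^{1/2}U,z\rangle=\sum_i\int_0^1\varepsilon_{i+1}(t)\langle\zeta_i,S^{1/2}z_t\rangle dt
\]
is a sum of $n$ terms supported as in Lemma \ref{cut}(b). The $i$th term has squared norm at most $2\|\varepsilon_{i+1}\|_L^2+2\sigma^2\int_0^1\langle\zeta_i,S^{1/2}z_t\rangle^2dt$. So the squared norm of the gradient of $\|S^{1/2}U\|$ is at most
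\[
\frac Cn\Big(\frac1n\sum_i\|\varepsilon_{i+1}\|_L^2+\|M+S\|_\infty\Big).
\]
The Gaussian Poincar\'e inequality and (\ref{chevet}) give $\Var\|S^{1/2}U\|\le C/n=o(\Omega/n)$. With Step 3, (\ref{red}) and Proposition \ref{bias}, this proves the first part of the Theorem.

\emph{Step 5: compact perturbations.} Let $\iota_0$ be the inclusion of $H_{1/w}[0,1]$ in $\Hc$. The new penalty is $\alpha_n\langle(I+T)^{-1}a,a\rangle_{1/w}$, where $T$ is compact and $I+T$ is positive and invertible. So $K$ becomes $K'=\alpha_n^{-1}\iota_0(I+T)\iota_0^*$, and $S$ becomes $S'$. Steps 1--4 used the penalty only through Proposition \ref{bias} and Lemma \ref{trace}, which we now check.

We have $\alpha_n\asymp1/F(0)=o(\tau)$. If $a$ minimizes either population criterion, then $a\sqrt{\alpha_n/\tau}$ is bounded in $H_{1/w}$ and tends to $0$ in $\Hc$. So it tends weakly to $0$ in $H_{1/w}$. By compactness the two penalties of $a$ differ by $o(\tau)$. Hence Proposition \ref{delay} is unchanged, and so is Proposition \ref{bias}.

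Next fix $\epsilon'\in(0,1)$, and remove from $T$ its finitely many eigenvalues of modulus above $\epsilon'$. This changes $S'$ by an operator of bounded rank and of norm at most $1$. By operator monotonicity, the resulting operator lies between $(1-\epsilon')S$ and $(1+\epsilon')S$. So the trace norm of $S'-S$ is $o(\Omega)$. Each $r_j$ is the trace of $S^2$ times a fixed contraction, hence Lemma \ref{trace} is unchanged. \hfill$\square$

\subsection{Proofs of the other results}

We start with a scaling rule. Let $F$ be a positive function on $(0,\infty)$ with $-C\le xF'/F\le-1-\epsilon$. Put $s=F/(1+F)$ and
\[
\mathcal{I}(F)=\frac1\pi\int_0^\infty\frac{\ell(s)}{x^2}dx,\qquad \mathcal{V}(F)=\frac1\pi\int_0^\infty s^2dx .
\]
Suppose that $F_n(\lambda)=r(\lambda)F(\jl/\Lambda_n)$, where $r$ is regular and tends to $1$ at infinity, $\Lambda_n\to\infty$ and $\Lambda_n/n\to0$. Then $\mathbf{H2}$--$\mathbf{H3}$ hold. The substitution $\lambda=\Lambda_nx$ and dominated convergence give
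\begin{equation}\label{scale}
R_n\sim\frac{B\,\mathcal{I}(F)}{\Lambda_n}+\frac{\sigma^2\Lambda_n\mathcal{V}(F)}n .
\end{equation}
For $F=x^{-2p}$, an integration by parts and Euler's beta integral give
\begin{equation}\label{butter}
\mathcal{I}=\frac{1-1/(2p)}{\sin(\pi/2p)},\qquad \mathcal{V}=\frac{\mathcal{I}}{2p}.
\end{equation}

\textbf{Proof of Theorem \ref{T2}:} Put $\Lambda_n=\sqrt{nB}/\sigma$ and $\mathcal{M}(x)=\min_{0<s\le1}\{\ell(s)/x^2+s^2\}$. Minimizing under the integral in (\ref{formula}) gives $R_n\ge\frac{\sigma^2}{2\pi n}\int\mathcal{M}(\jl/\Lambda_n)d\lambda$. By Fatou's lemma,
\[
\liminf\sqrt nR_n\ge\sigma\sqrt B\cdot\frac1\pi\int_0^\infty\mathcal{M} .
\]
The minimizer $s_*(x)$ solves $1-s=2x^2s^2$, and $(x^2\mathcal{M})'=2xs_*^2$. Applying Fubini's theorem twice,
\[
\int_0^\infty\mathcal{M}=2\int_0^\infty s_*^2\,dx=4\int_0^1\sqrt{\frac{1-s}2}\,ds=\frac{4\sqrt2}3 .
\]
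With Theorem \ref{T1} this proves (i).

The profile $s_*$ corresponds to $F_*(x)=(1+\sqrt{1+8x^2})/(4x^2)$, for which $-2\le xF_*'/F_*\le-1$. So (\ref{scale}) applies to $F=x^{-\epsilon}F_*$ and $w_n=F(\jl/\Lambda_n)/f$. By dominated convergence $\mathcal{I}(F)+\mathcal{V}(F)\to c_*$ as $\epsilon\to0$. This proves (ii). \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{T3}:} Let $Y(\lambda)=|\widehat{\psi X_{-1}}(\lambda)|^2$. By (\ref{ratio}) and Wick's formula, for $\lambda,\mu\ge0$,
\[
\E Y(\lambda)=f(\lambda)\big(1+O(\jl^{-\gamma})\big),\qquad
\mathrm{Cov}(Y(\lambda),Y(\mu))\le\frac{Cf(\lambda)f(\mu)}{\langle\lambda-\mu\rangle^2}.
\]
The $j$th band has length of order $j^{\gamma/2}=o(\lambda_j^\gamma)$, so $f\sim f(\lambda_j)$ on it. Hence $\widetilde f(\lambda_j)/f(\lambda_j)$ has mean tending to $1$ and variance $O(j^{-\gamma/2})$. It is a Gaussian quadratic form, so all its centered moments are controlled by its variance.

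By the Borel--Cantelli lemma, $\widetilde f/f\to1$ at infinity almost surely. The slope of $\log\widetilde f$ is then $O(j^{-\gamma/2})=O(\jl^{-\gamma/3})$. Thus $\widetilde f$ is regular with exponent $\gamma/3$, and $\mathbf{H1}$ also holds with this exponent.

Suppose first that $X_{-1}$ is replaced by a copy independent of $(X_i)_{i\ge1}$. Conditionally on it, Theorem \ref{T1} applies. Formulas (\ref{scale}) and (\ref{butter}), with $r=f/\widetilde f$, $p=1$ and $\Lambda_n=\sqrt n$, give the stated limit. It therefore suffices to show that the joint law of $X_{-1}$ and $(X_i)_{i\ge1}$ is absolutely continuous with respect to the product of their laws.

Up to translation, their Gaussian spaces are $\Hc$ and $\Hc'=H_f(-\infty,-1]$. Lemma \ref{cut}(c) gives $|\langle a,a'\rangle_f|\le C\|a\|_{f/\jl^2}\|a'\|_f$ for $a\in\Hc$ and $a'\in\Hc'$. By Lemma \ref{cut}(d),
\[
\sum_k\|e_k\|_{f/\jl^2}^2\le C\int\jl^{-2}<\infty .
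\]
So the projection from $\Hc$ to $\Hc'$ is Hilbert--Schmidt. Its norm is less than $1$, because it is compact and $\Hc\cap\Hc'=\{0\}$. By the Feldman--H\'ajek theorem, these two properties make the two laws equivalent. \hfill$\square$

\medskip
\textbf{Proof of Corollary \ref{C1}:} Part (i) follows from Theorem \ref{T1}, (\ref{scale}) and (\ref{butter}), with $\Lambda_n\sim\Omega_n$.

For (ii), note that $\mathbf{H2}$ is preserved by nonnegative combinations of weights. Every subsequence has a further subsequence along which
\[
F_n(\Omega_nx)\to F(x)=\sum_{j\le k}\pi_jx^{2j-2m}\quad(x>0),\qquad \pi_j\ge0,\quad\sum\pi_j=1 .
\]
Along it, Fatou's lemma gives $\liminf\sqrt nR_n\ge2\sigma\sqrt{B\,\mathcal{I}(F)\mathcal{V}(F)}$.

Let $x(u)$ be the inverse function of $s=F/(1+F)$. By Fubini's theorem,
\[
\mathcal{I}(F)=\frac1\pi\int_0^1\frac{1-u}{u\,x(u)}du,\qquad \mathcal{V}(F)=\frac1\pi\int_0^12u\,x(u)du .
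\]
Write $x(u)=g(u)\,((1-u)/u)^{1/2p}$. As $x^{2p}F(x)$ is nonincreasing in $x$, the function $g$ is nondecreasing in $u$. The ratio of $\mathcal{I}(F)\mathcal{V}(F)$ to its value for $x^{-2p}$ is $\int g^{-1}dP_1\int g\,dP_2$, for two probability measures on $(0,1)$ with
\[
dP_2/dP_1\propto u^{2-1/p}(1-u)^{1/p-1}.
\]
This density is increasing when $p\ge1$, so $\int g\,dP_2\ge\int g\,dP_1$. By Jensen's inequality the ratio is at least $1$. \hfill$\square$

\medskip
\textbf{Proof of Corollary \ref{C2}:} Each $\jl^{2j}$ satisfies the inequalities of $\mathbf{H2}$, hence so do the weights (\ref{multi}). We have
\[
\log\frac1{F(\lambda)}=\jl^\kappa-\langle\Omega\rangle^\kappa+O\Big(\Big|\log\frac{\jl}{\langle\Omega\rangle}\Big|\Big).
\]
So $s(\Omega x)\to1_{|x|<1}$ almost everywhere, and $\int s^2\sim2\Omega$ by (\ref{sbound}).

The frequencies $|\lambda|\le\Omega$ contribute $O(1/\Omega)$ to the bias integral. For $|\lambda|\ge\Omega$ we have $\ell(s)=\log(1/F)+O(1)$. Therefore
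\[
\frac1{2\pi}\int\frac{\ell(s)}{\jl^2}=\frac1\pi\int_\Omega^\infty\frac{\lambda^\kappa-\Omega^\kappa}{\lambda^2}d\lambda+O(1/\Omega)\sim\frac{\kappa\,\Omega^{\kappa-1}}{\pi(1-\kappa)} .
\]
Theorem \ref{T1} gives the expansion. Its leading term is smallest when $\Omega^{2-\kappa}=\kappa Bn/\sigma^2$. \hfill$\square$

\end{document}
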